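# Continuous coefficient-level order assignment for linear port-Hamiltonian descriptor systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proportional-derivative output feedback can stabilize a port-Hamiltonian (pH) descriptor system, preserve its structure and assign its dynamical order. This paper asks whether the derivative gain can be a continuous function of the coefficient matrices. We consider the class of all stabilizable pH systems with $n$ states, $m$ independent inputs and assignable orders $r_0,\dots,r_0+m-k$. The two extreme orders always have a rational formula, and so do all orders if $k=0$. For $k\ge1$, an intermediate order has a continuous formula in exactly two situations: $k=1$ and its distance to the nearer extreme is less than the Radon–Hurwitz number of $m$; or $(m,k)$ is $(7,2)$ or $(8,3)$ and that distance is one. The formula can then be taken rational. In general, $k+1$ rational formulas suffice. For $n\ge r_0+2m$, with $m-k$ and the position of the order fixed, the least number of continuous formulas is exactly $k+1$, or bounded in $k$, or unbounded but $o(k)$. We determine which case occurs.

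## 1 Introduction

The object of this paper is the descriptor system

$$E\dot x=Ax+Bu,\qquad y=Cx, \tag{1.1}$$

with $E,A\in\mathbb R^{n\times n}$ and $B,C^T\in\mathbb R^{n\times m}$, where $B$ has full column rank. The feedback $u=-Ky-F\dot y+v$ replaces $E$ and $A$ by

$$E_F=E+BFC,\qquad A_K=A-BKC. \tag{1.2}$$

The dynamical order of the closed loop is $\operatorname{rank}E_F$.

The use of such feedback to obtain a regular, impulse-free system of given order is classical (Bunse-Gerstner et al., 1994; Chu et al., 1998). Byers et al. (1997) treated coefficients that vary over a time interval. For pH systems, Chu and Mehrmann (2025a,b) solved structure-preserving stabilization and regularization problems. Shi and Zhang (2025) showed that a stabilizing design of prescribed order needs only $E,A,B,C$, and no explicit pH representation. The assignable orders form an interval

$$r_0\le r\le r_0+d,\qquad d=m-k,$$

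where $r_0$ and $k$ are ranks of matrices built from the coefficients.

In that design, every $K>0$ works for every plant. The gain $F$, however, passes through orthogonal decompositions that are not unique, and it may jump under an arbitrarily small change of the plant. This matters when the gain is scheduled or recomputed from updated coefficients. It is therefore natural to ask whether the jumps belong to the algorithm or to the problem.

We show that they usually belong to the problem, even when $r_0$ and $k$ are held constant. Write $q=r-r_0$. The contributions are as follows.

1. We prove that choosing $F$ continuously is equivalent to choosing continuously a $q$-dimensional subspace of a $d$-dimensional space of inputs determined by the plant. Giving up stability and the pH structure does not help (Theorem 3.1).

2. For each $n,m,r_0,k$, we list all orders that have one continuous formula for $F$, and give a rational formula in each case (Theorem 4.1). For $k\ge2$, intermediate orders occur only with seven or eight inputs, and the formulas use the octonions.

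3. We give a design with at most $k+1$ rational branches (Theorem 5.1). For $n\ge r_0+2m$ and fixed $0<q<d$, we determine the growth type in $k$ of the least number of continuous branches (Theorem 5.2). It is exactly $k+1$ if $d$ is even and $q$ is odd. It is bounded if $d$ is odd and $q\in\{1,d-1\}$. Otherwise it is unbounded but sublinear.

An earlier obstruction of this kind in systems theory is the nonexistence of continuous canonical forms (Hazewinkel and Kalman, 1976). Counting continuous branches goes back to Schwarz (1966) and, for algorithms, to Smale (1987). The second contribution rests on theorems of Adams (1962), Eckmann (1943) and Whitehead (1963). Stong (1982) determined when tautological bundles over flag manifolds, including Grassmannians, split. For small $n$ we need the corresponding statement over Stiefel manifolds, which we prove.

The third contribution concerns the Schwarz genus of Grassmann bundles. Grant (2025) computed the genus of a related bundle, $\mathbb{CP}^5\to\mathbb{HP}^2$, by secondary operations. To our knowledge, the three growth types have not been established before. The sources of the individual arguments are credited where they are used.

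Section 2 states the problems and the results we quote. Section 3 contains the reformulation, Section 4 treats a single formula, and Section 5 treats several. The longer topological proofs are in the appendices.

**Notation.** $M^+$ is the Moore–Penrose inverse, $\operatorname{im}M$ is the range, and $\|\cdot\|$ is the spectral norm. The relations $M\ge0$ and $M>0$ include symmetry. Projectors are orthogonal. $V_{m,k}$ is the Stiefel manifold of real $m\times k$ matrices with orthonormal columns. If $m=2^{4a+b}m'$ with $m'$ odd and $0\le b\le3$, the Radon–Hurwitz number is $\rho(m)=8a+2^b$.

## 2 Problem statement and preliminary results

We use the standard fact that a pair $(E,A)$ is regular and impulse-free if and only if

$$Ex=0,\quad Ax\in\operatorname{im}E\quad\Longrightarrow\quad x=0. \tag{2.1}$$

A regular pair is asymptotically stable if $sE-A$ is nonsingular for $\Re s\ge0$.

**Definition 2.1.** System (1.1) is *pH* if some nonsingular $Q$ satisfies

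$$Q^TE=E^TQ\ge0,\qquad Q^TA+A^TQ\le0,\qquad C=B^TQ. \tag{2.2}$$

A singular $Q$ is sometimes admitted, but it cannot occur for stabilizable systems (Shi and Zhang, 2025, Proposition 2.1). The matrix $Q$ will appear only in proofs.

Put

$$\mathcal Z=\ker E\cap\ker C,\qquad \mathcal S=\{x\in\mathcal Z: Ax\in\operatorname{im}[E\;\;B]\},$$

$$r_0=\operatorname{rank}[E\;\;B]-m,\qquad k=\dim\mathcal S .$$

**Lemma 2.1** (Shi and Zhang, 2025, Theorem 4.2). *Let (1.1) be pH with $\operatorname{rank}B=m$. Some $K,F$ make the closed loop regular, impulse-free, asymptotically stable, pH and of order $r$ if and only if $r_0\le r\le r_0+m-k$ and*

- *(C1) $x\in\mathcal Z$ and $Ax\in E\ker C$ imply $x=0$;*
- *(C2) $(sE-A)x=0$, $Cx=0$ and $\Re s=0$ imply $x=0$.*

In their notation, (C1) says that $T_a^TAS_b$ has full column rank, and $k$ is that rank. Their companion condition on $[sE-A\;\;B]$ is equivalent to (C2), because $Q^T(sE-A)$ and its conjugate transpose have the same kernel when $\Re s=0$.

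**Definition 2.2.** The class $\mathcal D=\mathcal D(n,m,r_0,k)$ consists of all pH systems $\Sigma=(E,A,B,C)$ with $\operatorname{rank}B=m$ that satisfy (C1) and (C2) and have the given $n,m,r_0,k$. It carries the Euclidean topology of the coefficients.

Throughout, $\mathcal D$ is nonempty and $r$ is assignable. We write

$$d=m-k,\qquad q=r-r_0,\qquad \sigma=\min\{q,d-q\},\qquad \ell=n-r_0-m .$$

**Definition 2.3.** A *design of order $r$* on a subset of $\mathcal D$ assigns to each of its systems a matrix $F$ that, together with some $K$, achieves all the properties in Lemma 2.1. A map is *rational* on a set if its entries are quotients of polynomials in the coefficients whose denominators do not vanish on that set.

**Problem 2.1.** Find all $r$ for which there is a continuous design of order $r$ on the whole class $\mathcal D$.

**Problem 2.2.** Find the least number $N$ of subsets that cover $\mathcal D$ and each carry a continuous design of order $r$.

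The subsets in Problem 2.2 are arbitrary. Thus $N$ is a lower bound on the number of branches of any algorithm whose branches are continuous, whatever tests it uses to select one.

**Lemma 2.2.**

*(i) (Adams, 1962.) The sphere $S^{m-1}$ has at most $\rho(m)-1$ pointwise independent continuous tangent fields. By the Hurwitz–Radon theorem, this number is attained by fields $w\mapsto J_iw$, where the $J_i$ are anticommuting, skew-symmetric orthogonal matrices.*

*(ii) (Eckmann, 1943; Whitehead, 1963.) For $2\le k\le m-2$, the projection $V_{m,k+1}\to V_{m,k}$ has a continuous section only if $(m,k)$ is $(7,2)$ or $(8,3)$.*

*(iii) (Brown and Gray, 1967.) In these two cases the octonions provide a linear map $X:\Lambda^k\mathbb R^m\to\mathbb R^m$ such that $X(w_1\wedge\dots\wedge w_k)$ is a unit vector orthogonal to all $w_i$ whenever the $w_i$ are orthonormal.*

## 3 Reformulation of continuous order assignment

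Two matrices carry all the information needed. The first is

$$F_0=[0\;\;I_m]\begin{bmatrix}E&B\\C&0\end{bmatrix}^+\begin{bmatrix}0\\I_m\end{bmatrix}. \tag{3.1}$$

The second is the projector $\Pi$ onto $\mathcal W^\perp$, where

$$\mathcal W=\{u\in\mathbb R^m: Bu\in E\ker C+A\mathcal Z\}. \tag{3.2}$$

**Lemma 3.1.** *Let $\Sigma\in\mathcal D$ and $E_0=E+BF_0C$.*

*(i) $Q^TE_0\ge0$. For every $H\in\mathbb R^{m\times m}$,*

$$\operatorname{im}(E_0+BHC)=E\ker C\oplus B\operatorname{im}H,\qquad \dim E\ker C=r_0. \tag{3.3}$$

*(ii) Each $x\in\mathcal S$ determines a unique $u$ with $Ax\in E\ker C+Bu$. The map $x\mapsto u$ is an isomorphism from $\mathcal S$ onto $\mathcal W$. In particular, $\operatorname{rank}\Pi=d$.*

*(iii) $F_0$ and $\Pi$ are rational on $\mathcal D$.*

**Proof.** (i) By (2.2), the transpose of $Q^T[E\;\;B]$ is $\left[\begin{smallmatrix}Q^TE\\C\end{smallmatrix}\right]$. Hence $\dim\mathcal Z=\ell$. Since $\operatorname{rank}C=m$, we get $\dim E\ker C=n-m-\ell=r_0$.

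If $Cx=0$ and $Ex=Bu$, then $x^TQ^TEx=(Cx)^Tu=0$, so $Ex=0$ and $u=0$. Counting dimensions gives

$$\operatorname{im}[E\;\;B]=E\ker C\oplus\operatorname{im}B. \tag{3.4}$$

It follows that, for every $y$, the equations

$$Ex+Bu=0,\qquad Cx=y$$

are solvable and determine $u$ uniquely. Thus $u=F_0y$ and $E_0x=0$. Consequently $C\ker E_0=\mathbb R^m$ and $\mathbb R^n=\ker E_0+\ker C$, which with (3.4) proves (3.3).

For two such solutions, $y_1^TF_0y_2=-x_1^TQ^TEx_2$, so $F_0$ is symmetric. The symmetric matrix $Q^TE_0=Q^TE+C^TF_0C$ vanishes on $\ker E_0$ and agrees with $Q^TE$ on $\ker C$. It is therefore positive semidefinite.

(ii) The map is well defined by (3.4), onto by (3.2), and injective by (C1).

(iii) On matrices of a fixed rank, the Moore–Penrose inverse is rational (Decell, 1965). The block matrix in (3.1) has kernel $\mathcal Z\times\{0\}$, so its rank is constant on $\mathcal D$. Set

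$$M=\begin{bmatrix}E\\C\end{bmatrix},\qquad L=\big[E(I-C^+C)\;\;\;A(I-M^+M)\big],\qquad \widehat B=(I-LL^+)B.$$

The matrices $C$ and $M$ have ranks $m$ and $m+r_0$. By (C1), the space $\operatorname{im}L=E\ker C+A\mathcal Z$ has dimension $r_0+\ell$. Finally, $\ker\widehat B=\mathcal W$, so $\widehat B$ has rank $d$ and $\Pi=\widehat B^+\widehat B$. ∎

**Theorem 3.1.** *Let $\Sigma(\theta)\in\mathcal D$ depend continuously on a point $\theta$ of a topological space. The three conditions below are equivalent.*

*(a) There is a continuous $F(\theta)$ such that, for each $\theta$ and some $K$, the closed loop is regular, impulse-free and of order $r$.*

*(b) There is a continuous projector $P(\theta)$ of rank $q$ with $\Pi P=P$.*

*(c) There is a continuous $F(\theta)$ such that, for each $\theta$ and every $K>0$, the closed loop is regular, impulse-free, asymptotically stable, pH and of order $r$.*

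*Given (b), one may take $F=F_0+P$ in (c).*

**Proof.** (a) ⟹ (b). Put $H=F-F_0$. By (3.3), $\operatorname{rank}H=q$. Let $u\in\operatorname{im}H\cap\mathcal W$, and let $x\in\mathcal S$ correspond to $u$ under Lemma 3.1(ii). Then $E_Fx=0$, and

$$A_Kx=Ax\in E\ker C+Bu\subset\operatorname{im}E_F .$$

By (2.1), $x=0$, so $u=0$. Hence

$$\operatorname{im}H\cap\mathcal W=\{0\}. \tag{3.5}$$

Thus $\Pi H$ has constant rank $q$, and $P=(\Pi H)(\Pi H)^+$ is continuous.

(b) ⟹ (c). Let $F=F_0+P$ and $K>0$. The order is $r$ by (3.3). Moreover,

$$Q^TE_F=Q^TE_0+C^TPC\ge0,\qquad Q^TA_K+A_K^TQ\le-2C^TKC, \tag{3.6}$$

so the closed loop is pH.

Suppose that $E_Fx=0$ and $A_Kx\in\operatorname{im}E_F$. Symmetry of $Q^TE_F$ gives $x^TQ^TA_Kx=0$, so $Cx=0$ by (3.6). Hence $x\in\mathcal Z$. By (3.3), $Ax\in E\ker C+Bu$ for some $u\in\operatorname{im}P$. This $u$ lies in both $\mathcal W$ and $\mathcal W^\perp$, so $u=0$, and (C1) gives $x=0$. This proves (2.1) for the closed loop.

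Now let $(sE_F-A_K)x=0$ with $\Re s\ge0$. Multiply by $x^*Q^T$ and take real parts. By (3.6), $Cx=0$ and $(\Re s)E_Fx=0$. If $\Re s=0$, then $x=0$ by (C2). If $\Re s>0$, then $E_Fx=A_Kx=0$, and $x=0$ by (2.1).

(c) ⟹ (a) is immediate. ∎

To obtain obstructions, we need families in which $\mathcal W$ moves freely. For $W\in\mathbb R^{m\times\ell}$ with $\|W\|\le1$, let $\Sigma_W$ be given by

$$E=\begin{bmatrix}I_{r_0}&0&0\\0&I_m&0\\0&0&0\end{bmatrix},\quad A=\begin{bmatrix}-I&0&0\\0&0&W\\0&-W^T&W^TW-I\end{bmatrix},\quad B=C^T=\begin{bmatrix}0\\I_m\\0\end{bmatrix}.$$

**Lemma 3.2.** *The system $\Sigma_W$ is pH and satisfies (C1) and (C2). It has $\mathcal W=W\ker(I-W^TW)$. In particular, if $W^TW$ is a projector of rank $k$, then $\Sigma_W\in\mathcal D$ and $\mathcal W=\operatorname{im}W$.*

**Proof.** Take $Q=I$. The spaces $E\ker C$ and $\mathcal Z$ are the first and third coordinate blocks. For $x=(z,0,\lambda)$,

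$$(sE-A)x=\big((s+1)z,\,-W\lambda,\,(I-W^TW)\lambda\big).$$

The last two components vanish together only if $\lambda=0$. This gives (C1) and (C2). It also shows that $\mathcal S=\{(0,0,\lambda):W^TW\lambda=\lambda\}$, and the formula for $\mathcal W$ follows. ∎

Lemmas 3.1 and 3.2 show that $\mathcal D$ is nonempty exactly when $k\le\min\{m,\ell\}$.

**Remark 3.1.** It is necessary to hold $k$ constant. Let $\ell\ge1$, $0<q<m$ and $W=[w\;\;0]$ with $\|w\|\le1$. Then $k=0$ inside the unit ball and $k=1$ on its boundary. The order $r_0+q$ is assignable throughout, and $F_0=-I$. For a continuous design, $\operatorname{im}(F+I)$ would be a vector bundle over the ball, so it would contain a continuous unit field $v(w)$. Brouwer's theorem gives a point with $v(w)=w$. This point lies on the boundary and violates (3.5).

## 4 Coefficient-based design by a single formula

Let $\xi$ be the bundle over $V_{m,k}$ whose fibre at $W_0$ is $(\operatorname{im}W_0)^\perp$.

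**Lemma 4.1.** *Let $k\ge1$ and $1\le\sigma\le d/2$. If $\xi$ has a subbundle of rank $\sigma$, then either $k=1$ and $\sigma<\rho(m)$, or $\sigma=1$ and $(m,k)\in\{(7,2),(8,3)\}$.*

The proof is in Appendix A. The lemma leads to a complete solution of Problem 2.1, for every state dimension.

**Theorem 4.1.** *For a nonempty class $\mathcal D(n,m,r_0,k)$ and an assignable order $r$, the three conditions below are equivalent.*

*(a) There is a continuous design of order $r$ on $\mathcal D$.*

*(b) There is a rational design of order $r$ on $\mathcal D$ that works with every $K>0$.*

*(c) One of the following holds:*

- *(i) $k=0$ or $\sigma=0$;*
- *(ii) $k=1$ and $\sigma<\rho(m)$;*
- *(iii) $\sigma=1$ and $(m,k)\in\{(7,2),(8,3)\}$.*

**Proof.** (a) ⟹ (c). Assume $k\ge1$ and $\sigma\ge1$. Since $\ell\ge k$, Lemma 3.2 gives a continuous map $W_0\mapsto\Sigma_{[W_0\;0]}$ from $V_{m,k}$ to $\mathcal D$, along which $\operatorname{im}\Pi=\xi$. By Theorem 3.1, $\xi$ has a subbundle of rank $q$. This subbundle or its orthogonal complement has rank $\sigma$, so Lemma 4.1 applies.

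(c) ⟹ (b). By Lemma 3.1(iii) and Theorem 3.1, it suffices to construct $P$ as a polynomial in the entries of $\Pi$. Replacing $P$ by $\Pi-P$ exchanges $q$ and $d-q$, so we may assume $q=\sigma$.

In case (i), take $P=0$ if $\sigma=0$. If $k=0$, take any constant projector of rank $q$.

In case (ii), $I-\Pi=ww^T$ for a unit vector $w$. The vectors $J_iw$ are orthonormal and orthogonal to $w$, so take

$$P=\sum_{i=1}^{\sigma}J_i(I-\Pi)J_i^T .$$

In case (iii), take

$$P=X\,\Lambda^k(I-\Pi)\,X^T,$$

where $\Lambda^k(\cdot)$ is the $k$th compound matrix. For any orthonormal basis $w_1,\dots,w_k$ of $\mathcal W$, this equals $vv^T$ with $v=X(w_1\wedge\dots\wedge w_k)$. It is therefore a projector of rank one with $\Pi P=P$.

(b) ⟹ (a) is immediate. ∎

For example, let $k=1$. If $m$ is odd, no intermediate order has a continuous design. If $m$ is $2$, $4$ or $8$, every order has one.

**Remark 4.1.** A particular family within $\mathcal D$ may do better than the whole class. Over a contractible finite complex, such as a box of parameters, the bundle $\operatorname{im}\Pi$ is trivial. Over a complex of dimension at most $d-\sigma$, it has $\sigma$ independent sections. In both cases Theorem 3.1 gives a continuous gain. Hence the obstruction never appears for one-parameter families. Example 5.1 shows that it appears with two parameters.

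## 5 Coefficient-based design with several formulas

**Theorem 5.1.** *Every class $\mathcal D(n,m,r_0,k)$ can be partitioned into at most $k+1$ sets, each carrying a rational design of order $r$ that works with every $K>0$. In particular, $N\le k+1$.*

**Proof.** The case $q=0$ is in Theorem 4.1. Otherwise, let $\Pi_i$ consist of the first $i$ columns of $\Pi$. Its rank lies between $i-k$ and $i$, and grows by at most one when $i$ grows by one. Hence the least $i$ with $\operatorname{rank}\Pi_i=q$ lies in $\{q,\dots,q+k\}$. Partition $\mathcal D$ by this value. On each part, $P=\Pi_i\Pi_i^+$ is rational and satisfies Theorem 3.1(b). ∎

> **Algorithm 1.** Order assignment with at most $k+1$ branches.
>
> *Input:* $\Sigma\in\mathcal D$ and an assignable order $r=r_0+q$.
>
> 1. Form $F_0$ from (3.1) and $\Pi$ as in the proof of Lemma 3.1(iii).
> 2. Find the least $i$ with $\operatorname{rank}\Pi_i=q$.
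> 3. Return $F=F_0+\Pi_i\Pi_i^+$ (or $F=F_0$ if $q=0$) and any $K>0$.

To decide whether fewer branches suffice, we pass to a Grassmannian. For a real vector bundle $\eta$, let $g_q(\eta)$ be the least number of open sets that cover the base and over each of which $\eta$ has a subbundle of rank $q$. Let $\mathcal G_k$ be the manifold of projectors of rank $d$ on $\mathbb R^{d+k}$, and let $\gamma_k$ be the bundle of their ranges.

**Lemma 5.1.** *We have $N\le g_q(\gamma_k)$, with equality if $n\ge r_0+2m$.*

**Proof.** For the inequality, pull back a cover along the continuous map $\Sigma\mapsto\Pi$ and apply Theorem 3.1.

Now let $\ell\ge m$. By Lemma 3.2, this map has the continuous right inverse $\Pi\mapsto\Sigma_{[I-\Pi\;\;0]}$. Thus $\mathcal G_k$ is covered by $N$ subsets $T$, each carrying a continuous $P$ as in Theorem 3.1(b). It remains to replace each $T$ by an open set.

For $x\in T$, choose $0<\delta_x<1/10$ such that $\|P(x')-P(x)\|<1/10$ whenever $x'\in T$ and $\|x'-x\|<2\delta_x$. Let $U$ be the union of the open balls in $\mathcal G_k$ with centres $x$ and radii $\delta_x$. Take a locally finite partition of unity $\phi_x$ on $U$ subordinate to these balls, and set

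$$\overline P(\Pi)=\Pi\Big(\sum_x\phi_x(\Pi)P(x)\Big)\Pi .$$

Given $\Pi\in U$, choose $x$ with $\phi_x(\Pi)>0$ and $\delta_x$ largest. All other centres that occur in the sum are within $2\delta_x$ of $x$. Since $P(x)=xP(x)x$,

$$\|\overline P(\Pi)-P(x)\|<1/10+2\delta_x<1/2 .$$

So $\overline P(\Pi)$ has exactly $q$ eigenvalues above $1/2$ and none equal to $1/2$. Their eigenvectors span a subbundle of $\gamma_k$ of rank $q$ over $U$. ∎

**Lemma 5.2.**

*(i) If $d\ge3$ is odd, then $g_1(\eta)\le4\cdot5^{(d-3)/2}$ for every bundle $\eta$ of rank $d$ over a smooth manifold.*

*(ii) If $2\le q\le d-2$, then $g_q(\gamma_k)\to\infty$ as $k\to\infty$.*

*(iii) If $0<q<d$, and $d$ is odd or $q$ is even, then $g_q(\gamma_k)=o(k)$.*

The proof is in Appendix B.

**Theorem 5.2.** *Fix $0<q<d$, and consider the classes $\mathcal D(n,m,r_0,k)$ with $m=d+k$ and $n\ge r_0+2m$. For the order $r=r_0+q$, the number $N$ depends only on $d$, $q$ and $k$. Moreover:*

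*(i) If $d$ is even and $q$ is odd, then $N=k+1$ for every $k$.*

*(ii) If $d$ is odd and $q\in\{1,d-1\}$, then $N\le4\cdot5^{(d-3)/2}$ for every $k$.*

*(iii) In all other cases, $N\to\infty$ and $N/k\to0$ as $k\to\infty$.*

**Proof.** By Lemma 5.1, $N=g_q(\gamma_k)$. Part (ii) follows from Lemma 5.2(i), taking complements if $q=d-1$. In part (iii) we have $2\le q\le d-2$, and $d$ is odd or $q$ is even, so Lemma 5.2(ii) and (iii) apply. For part (i), Theorem 5.1 gives the upper bound. We prove the lower bound for $k\ge1$.

*Step 1: A nonzero power of the Euler class.* Let $\widetilde{\mathcal G}$ be the manifold of oriented $d$-planes $V\subset\mathbb R^m$. Let $e$ be the rational Euler class of its tautological bundle $\widetilde\gamma$.

The tangent space at $V$ is $\operatorname{Hom}(V^\perp,V)$. A basis of $V^\perp$ identifies it with $V^k$. Since $d$ is even, the resulting orientation does not depend on the basis.

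Let $b_1,\dots,b_k$ be the first $k$ coordinate vectors. The section $(\Pi b_1,\dots,\Pi b_k)$ of $\widetilde\gamma^{\oplus k}$ vanishes at exactly two points, namely the two orientations of the plane orthogonal to the $b_i$. At each point its derivative is

$$\varphi\mapsto-(\varphi b_1,\dots,\varphi b_k).$$

This map preserves orientation because $dk$ is even. Hence $\langle e^k,[\widetilde{\mathcal G}]\rangle=2$.

*Step 2: Vanishing on each set.* Suppose that $\widetilde\gamma$ has a subbundle of odd rank over an open set. The map that is $-1$ on this subbundle and $1$ on its complement is an orientation-reversing automorphism. Therefore $e=-e=0$ on that set.

A cover by $N$ such sets gives $e^N=0$, by the relative cup product. Step 1 then forces $N\ge k+1$. ∎

Thus Algorithm 1 has the least possible number of branches in case (i), and more than necessary for large $k$ in cases (ii) and (iii). By Lemma 5.1, the upper bounds hold for every $n$. The improved designs in (ii) and (iii) are continuous, and we do not claim that they are rational.

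**Example 5.1.** A unit mass confined to the plane with unit normal $w\in\mathbb R^3$, with force input and velocity output, obeys

$$\dot p=w\lambda+u,\qquad 0=-w^Tp,\qquad y=p .$$

This is $\Sigma_w\in\mathcal D(4,3,0,1)$, with $F_0=-I$ and $\Pi=I-ww^T$. The orders $0$ and $2$ are assigned by the polynomial gains $F=-I$ and $F=-ww^T$.

Order $1$ is also assignable for each $w$. However, a gain continuous in $w$ would produce a tangent line field on $S^2$ by Theorem 3.1, and no such field exists. Algorithm 1 uses two formulas. With $b_1,b_2$ the first two coordinate vectors,

$$F=-I+\frac{\Pi b_1b_1^T\Pi}{1-w_1^2}\quad\text{if }w_1^2<1,\qquad F=-I+b_2b_2^T\quad\text{if }w_1^2=1 .$$

For the same system in $\mathbb R^4$, multiplication by the three imaginary quaternion units gives a polynomial gain for each of the orders $0,1,2,3$.

## 6 Conclusion

For stabilizable pH descriptor systems with independent inputs and fixed $n,m,r_0,k$, we have determined exactly which orders can be assigned by a gain that is continuous in the coefficients. In each such case the gain can be rational. Every order can be assigned with at most $k+1$ rational formulas. When $n\ge r_0+2m$, we have also determined whether the least number of continuous formulas is linear, bounded, or unbounded and sublinear in $k$. The exact value of $N$ in cases (ii) and (iii) of Theorem 5.2, and its rate of growth in case (iii), are not determined here.

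## References

Adams, J. F. (1962). Vector fields on spheres. *Ann. of Math.* 75, 603–632.

Bartsch, T. (1992). On the existence of Borsuk–Ulam theorems. *Topology* 31, 533–543.

Becker, J. C., and Gottlieb, D. H. (1975). The transfer map and fiber bundles. *Topology* 14, 1–12.

Brown, R. B., and Gray, A. (1967). Vector cross products. *Comment. Math. Helv.* 42, 222–236.

Bunse-Gerstner, A., Mehrmann, V., and Nichols, N. K. (1994). Regularization of descriptor systems by output feedback. *IEEE Trans. Automat. Control* 39, 1742–1748.

Byers, R., Kunkel, P., and Mehrmann, V. (1997). Regularization of linear descriptor systems with variable coefficients. *SIAM J. Control Optim.* 35, 117–133.

Carlsson, G. (1984). Equivariant stable homotopy and Segal's Burnside ring conjecture. *Ann. of Math.* 120, 189–224.

Chu, D., Chan, H. C., and Ho, D. W. C. (1998). Regularization of singular systems by derivative and proportional output feedback. *SIAM J. Matrix Anal. Appl.* 19, 21–38.

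Chu, D., and Mehrmann, V. (2025a). Stabilization of linear port-Hamiltonian descriptor systems via output feedback. *SIAM J. Matrix Anal. Appl.* 46, 1280–1300.

Chu, D., and Mehrmann, V. (2025b). Regularization of port-Hamiltonian descriptor systems. arXiv:2509.02715.

Conner, P., and Montgomery, D. (1962). An example for SO(3). *Proc. Nat. Acad. Sci. USA* 48, 1918–1922.

Decell, H. P. (1965). An application of the Cayley–Hamilton theorem to generalized matrix inversion. *SIAM Rev.* 7, 526–528.

Devinatz, E. S., Hopkins, M. J., and Smith, J. H. (1988). Nilpotence and stable homotopy theory I. *Ann. of Math.* 128, 207–241.

Eckmann, B. (1943). Stetige Lösungen linearer Gleichungssysteme. *Comment. Math. Helv.* 15, 318–339.

Grant, M. (2025). Secondary cohomology operations and sectional category. arXiv:2512.19461.

Hazewinkel, M., and Kalman, R. E. (1976). On invariants, canonical forms and moduli for linear, constant, finite dimensional, dynamical systems. In *Mathematical Systems Theory*, Springer, 48–60.

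Hsiang, W.-C., and Hsiang, W.-Y. (1967). Differentiable actions of compact connected classical groups I. *Amer. J. Math.* 89, 705–786.

Klein, J. R., and Williams, E. B. (2007). Homotopical intersection theory I. *Geom. Topol.* 11, 939–977.

Mathew, A. (2017). Examples of descent up to nilpotence. arXiv:1701.01528.

Mathew, A., Naumann, N., and Noel, J. (2017). Nilpotence and descent in equivariant stable homotopy theory. *Adv. Math.* 305, 994–1084.

Schwarz, A. S. (1966). The genus of a fiber space. *Amer. Math. Soc. Transl.* (2) 55, 49–140.

Shi, S., and Zhang, J. (2025). Coefficient-level output-feedback stabilization of linear port-Hamiltonian descriptor systems. arXiv preprint.

Smale, S. (1987). On the topology of algorithms I. *J. Complexity* 3, 81–89.

Steenrod, N. (1951). *The Topology of Fibre Bundles*. Princeton University Press.

Steenrod, N. E., and Epstein, D. B. A. (1962). *Cohomology Operations*. Princeton University Press.

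Stong, R. E. (1982). Splitting universal bundles over flag manifolds. *Proc. Amer. Math. Soc.* 84, 576–580.

Whitehead, G. W. (1963). Note on cross-sections in Stiefel manifolds. *Comment. Math. Helv.* 37, 239–240.

## Appendix A Proof of Lemma 4.1

*Step 1: Bundles over a suspension.* The following argument is Steenrod's for spheres (Steenrod, 1951, §27). Suppose that a bundle of rank $d$ over a suspension has a subbundle of rank $\sigma\le d/2$. Its clutching function can be written as $\operatorname{diag}(a,b)$, with $a$ valued in $O(\sigma)$ and $b$ in $O(d-\sigma)$.

Conjugation by a path of rotations deforms $\operatorname{diag}(a,I)$ into $\operatorname{diag}(I_\sigma,a,I)$. So the clutching function is homotopic to one that fixes the first $\sigma$ coordinate vectors. The bundle therefore has $\sigma$ orthonormal sections.

For $k=1$, $\xi$ is the tangent bundle of $S^{m-1}$, and Lemma 2.2(i) gives $\sigma<\rho(m)$.

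*Step 2: If $k\ge2$, then $\sigma=1$.* Suppose that $\sigma\ge2$, so that $d\ge4$. Fixing the last $k-2$ columns embeds $V_{d+2,2}$ in $V_{m,k}$, and $\xi$ restricts to the corresponding bundle.

The manifold $V_{d+2,2}$ has one cell in each of the dimensions $0,d,d+1,2d+1$. Its skeleton $Y=S^d\cup e^{d+1}$ is homotopy equivalent to a suspension. By Step 1, $\xi$ has two orthonormal sections over $Y$. They lift the inclusion of $Y$ to a map $f:Y\to V_{d+2,4}$.

The mod 2 cohomology of $V_{d+2,4}$ contains classes $x_j$ of degree $j$, for $d-2\le j\le d+1$, with

$$Sq^ix_j=\binom ji x_{i+j}\qquad(i+j\le d+1).$$

Here $x_d$ and $x_{d+1}$ are the pullbacks of the nonzero classes of $V_{d+2,2}$ in those degrees (Steenrod and Epstein, 1962, Chapter IV). Thus $f^*x_d$ and $f^*x_{d+1}$ are nonzero. On the other hand, $f^*x_{d-2}=f^*x_{d-1}=0$, since $Y$ has no cells in those dimensions.

Apply $f^*$ to $Sq^1x_{d-1}$, $Sq^2x_{d-1}$ and $Sq^2x_{d-2}$. It follows that

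$$d-1,\qquad\binom{d-1}2,\qquad\binom{d-2}2$$

are all even. The last two differ by $d-2$, so $d-1$ and $d-2$ are both even. This is a contradiction.

*Step 3: Line subbundles.* Since $d\ge2$, $V_{m,k}$ is simply connected. A line subbundle of $\xi$ is therefore trivial, and gives a section of $V_{m,k+1}\to V_{m,k}$. Lemma 2.2(ii) completes the proof. ∎

## Appendix B Proof of Lemma 5.2

Write $\mathrm{Gr}$ for the $O(d)$-manifold of $q$-planes in $\mathbb R^d$. Subbundles of rank $q$ are sections of the associated bundle with fibre $\mathrm{Gr}$.

### B.1 Part (i)

We use an equivariant map of degree zero and its telescope, a device of Conner and Montgomery (1962) and Hsiang and Hsiang (1967).

*Step 1: The map.* Let $Y$ be the space of real symmetric $d\times d$ matrices that are not multiples of $I$. For $S\in Y$ with eigenvalues $\lambda_1\le\dots\le\lambda_d$, put

$$f(S)=S-2(S-\lambda_{d-1}I)_+,$$

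where the subscript denotes the positive part. This replaces $\lambda_d$ by $2\lambda_{d-1}-\lambda_d$. So $f$ maps $Y$ continuously to $Y$ and commutes with orthogonal conjugation.

It also commutes with the maps $S\mapsto aS+bI$, $a>0$. The quotient of $Y$ by these maps is a sphere, homotopy equivalent to $Y$. We compute the degree of $f$ on this sphere.

The matrix $\operatorname{diag}(\mu_1,\dots,\mu_d)$ with $\mu_1<\dots<\mu_d$ has exactly $d-1$ preimages. The $j$th is obtained by replacing $\mu_j$ with $2\mu_d-\mu_j$, where $j<d$. At this preimage $S=(s_{ab})$, the derivative of $f$ acts as follows.

- On diagonal matrices, it has determinant $-1$.
- It multiplies the off-diagonal entry $(a,b)$ by $(\mu_a-\mu_b)/(s_{aa}-s_{bb})$. For $a<b$, this factor is negative exactly when $a=j$.

The degree is therefore

$$\sum_{j=1}^{d-1}(-1)^{1+d-j}=0,$$

because $d$ is odd. Hence $f$ is null-homotopic.

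*Step 2: The telescope.* The mapping telescope $T$ of $Y\xrightarrow{f}Y\xrightarrow{f}\cdots$ is a weakly contractible $O(d)$-space. So the bundle with fibre $T$ associated with $\eta$ has a section.

Let $h:T\to[0,\infty)$ be the height. The invariant open sets $\{h\notin\mathbb Z\}$ and $\{h\notin\frac12+\mathbb Z\}$ cover $T$. Each maps equivariantly to $Y$: use the projection of each cylinder, followed by $f$ just below an integer height in the second case. Thus the base is the union of two open sets, on each of which $\eta$ has a continuous field of non-scalar symmetric endomorphisms.

*Step 3: Induction.* Each of these two sets is covered by the $d-1$ open sets where $\lambda_j<\lambda_{j+1}$. On the $j$th set, $\eta$ splits into bundles of ranks $j$ and $d-j$. One of these ranks is odd, and each odd number less than $d$ occurs twice in this way.

Let $t_d$ be the supremum of $g_1$ over bundles of rank $d$ on smooth manifolds. Then

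$$t_1=1,\qquad t_d\le4(t_1+t_3+\dots+t_{d-2}).$$

Induction gives $t_d\le4\cdot5^{(d-3)/2}$. ∎

### B.2 Part (ii)

We use the Segal conjecture in a way similar to Bartsch (1992). Let $\Gamma$ be a finite $p$-group, and let $B_j$ be the skeleta of a CW model of $B\Gamma$ of finite type. The theorem of Carlsson (1984) implies that the natural ring homomorphism from the Burnside ring of $\Gamma$ to $\varprojlim_j\pi^0(B_j)$ is injective. Here $\pi^0$ is unreduced stable cohomotopy.

*Step 1: A group without invariant $q$-planes.* Put $D=\lfloor d/2\rfloor$ and $R=\lfloor q/2\rfloor$. Since $1\le R\le D-1$, some prime $p$ divides $\binom DR$. Write $\mathbb R^d=\mathbb C^D\oplus\mathbb R^{d-2D}$. Let $\Gamma$ act trivially on the second summand and be generated by:

- the diagonal matrices whose entries are $p^2$th roots of unity;
- a Sylow $p$-subgroup of the permutation matrices.

The coordinate lines of $\mathbb C^D$ are pairwise nonisomorphic, nontrivial, irreducible real representations of the diagonal subgroup. An invariant $q$-plane would therefore be a sum of exactly $R$ of them and possibly the second summand. The Sylow subgroup would then preserve an $R$-element subset. This is impossible, because the stabilizer of such a subset has index $\binom DR$, which is divisible by $p$.

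So $\Gamma$ has no fixed point on $\mathrm{Gr}$. By compactness, $\mathrm{Gr}$ is covered by a finite number $c$ of invariant open sets, each with an equivariant map to an orbit $\Gamma/H$ with $H\ne\Gamma$.

*Step 2: A non-nilpotent class.* The Burnside ring embeds with finite index in a product of copies of $\mathbb Z$, through the fixed-point counts of subgroups. Choose an element $\alpha$ whose count is nonzero for $\Gamma$ and zero for every proper subgroup. Then $\alpha$ is not nilpotent, and it restricts to zero on every proper subgroup.

The bundle over $B_k$ associated with $\mathbb R^d$ is induced from $\gamma_k$, since $\dim B_k\le k$. Suppose that $g_q(\gamma_k)\le N_0$. Then $B_k$ is covered by $cN_0$ open sets, over each of which a covering $BH\to B\Gamma$ with $H\ne\Gamma$ has a section. The class $\alpha$ vanishes on each of these sets, so $\alpha^{cN_0}=0$ in $\pi^0(B_k)$.

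If this held for infinitely many $k$ with the same $N_0$, then $\alpha^{cN_0}$ would vanish in the inverse limit. This contradicts injectivity. ∎

### B.3 Part (iii)

We use the following form of the nilpotence theorem of Devinatz et al. (1988), due to Hopkins and Smith; see Mathew (2017, Theorem 3.30).

> For each prime $p$ there is a function $f_p(j)=o(j)$ such that, for every connective $p$-local spectrum, every element of $\pi_j$ of $MU_{(p)}$-Adams filtration at least $f_p(j)$ is zero.

Let $X=\mathcal G_k$, of dimension $j=dk$. All joins, suspensions and Postnikov truncations $\tau_{\le i}$ below are taken fibrewise over $X$. For a parametrized spectrum $\mathcal E$, let $\operatorname{Sec}(X;\mathcal E)$ be its spectrum of sections.

*Step 1: Reduction to flags.* The use of complex flags follows Quillen's descent argument; compare Mathew et al. (2017).

The stabilizer in $O(d)$ of a complete flag in $\mathbb C^d$ is abelian. It therefore splits $\mathbb R^d$ into invariant subspaces of dimensions one and two. Since $d$ is odd or $q$ is even, some sum of these has dimension $q$. By the slice theorem, the flag manifold is covered by a finite number $c_0$ of $O(d)$-invariant open sets, each mapping equivariantly to $\mathrm{Gr}$.

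Let $\Phi\to X$ be the bundle of complete flags in $\gamma_k\otimes\mathbb C$. If the $\nu$-fold join $\Phi^{*\nu}$ has a section, then $X$ is covered by $\nu$ open sets with sections of $\Phi$ (Schwarz, 1966). Hence $g_q(\gamma_k)\le c_0\nu$. It suffices to obtain $\nu=o(j)$.

*Step 2: A stable section.* Consider the cofibre sequence of parametrized spectra

$$\Sigma^\infty_+\Phi\longrightarrow\mathbb S\xrightarrow{\ a\ }\widetilde\Phi .$$

For $\Phi^{*c}$, the corresponding map is

$$a^{\wedge c}\in\pi_0\operatorname{Sec}(X;\widetilde\Phi^{\wedge c}).$$

Put $c=\max\{1,\max_{p\le d}f_p(j)\}=o(j)$. We claim that $a^{\wedge c}=0$. This can be checked one prime at a time.

Let $p>d$. The transfer of Becker and Gottlieb (1975) is a map $\mathbb S\to\Sigma^\infty_+\Phi$ whose composite with the projection has degree $d!$ on each fibre. The composite is a $p$-local equivalence, so $a$ vanishes $p$-locally.

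Let $p\le d$. By fibrewise Atiyah duality, the map

$$\pi_0\operatorname{Sec}(X;MU\wedge\Sigma^\infty_+\Phi)\to MU^0(X)$$

is the Gysin map of the flag bundle. A suitable monomial in the Chern classes of the tautological lines restricts, up to sign, to the point class of each fibre. Its Gysin image is a unit, since $X$ is a finite complex. So the Gysin map is onto, and $a$ vanishes in $MU\wedge\widetilde\Phi$.

Thus $a$ lifts $p$-locally to $\mathcal I\wedge\widetilde\Phi$, where $\mathcal I$ is the fibre of $\mathbb S_{(p)}\to MU_{(p)}$. Since $X$ is finite, $a^{\wedge c}$ lifts to $\mathcal I^{\wedge c}\wedge\operatorname{Sec}(X;\widetilde\Phi^{\wedge c})$. It therefore has filtration at least $c$. The spectrum $\Sigma^j\operatorname{Sec}(X;\widetilde\Phi^{\wedge c})$ is connective, so the quoted theorem proves the claim.

Put $Y=\Phi^{*c}$. The claim shows that $\Sigma^\infty_+Y\to\mathbb S$ has a section. Consequently, pullback to the total space of $Y$,

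$$\pi_0\operatorname{Sec}(X;\mathcal E)\to\pi_0\operatorname{Sec}(Y;\mathcal E), \tag{B.1}$$

is injective for every $\mathcal E$.

*Step 3: Descent of sections in a stable range.* Let $\mathcal F\to X$ be a fibration whose fibres are $i$-connected, with $i\ge1$, and have no homotopy above degree $2i$. We claim that if $\mathcal F$ has a section after pullback to $Y$, then it has a section. We use the stable Euler class, as in Klein and Williams (2007).

Base the unreduced suspension $S\mathcal F$ at one pole, and put $\mathcal E=\tau_{\le2i+1}\Sigma^\infty S\mathcal F$. The other pole defines a section $e$ of $\Omega^\infty\mathcal E$. The meridians map $\mathcal F$ to the fibration of paths from $0$ to $e$. By Freudenthal's theorem, this map is an equivalence on each fibre.

So $\mathcal F$ has a section exactly when $e$ is zero in $\pi_0\operatorname{Sec}(X;\mathcal E)$. The same holds over $Y$. The claim now follows from (B.1).

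*Step 4: Doubling the range.* Let $Z\to X$ be a fibration such that $\tau_{\le i}Z$ has a section, where $i\ge1$, and put $Z'=Z*Y$. We claim that $\tau_{\le2i}Z'$ has a section.

Let $s$ be the image of the given section in $\tau_{\le i}Z'$. Let $\mathcal F$ be the fibrewise homotopy fibre of $\tau_{\le2i}Z'\to\tau_{\le i}Z'$ over $s$. Its fibres satisfy the hypotheses of Step 3.

After pullback to $Y$, the bundle $Y$ has a tautological section. The inclusion $Z\to Z'$ then factors through the cone on $Z$ with this section as its vertex. The cone is fibrewise contractible, so $s$ becomes homotopic to the image of a section of $Z'$. Hence $\mathcal F$ has a section over $Y$. By Step 3 it has one over $X$, which proves the claim.

*Step 5: Conclusion.* Fix an integer $t\ge1$, and put $i=\lceil j/2^t\rceil+1$. The fibres of $\Phi$ are connected, so those of $\Phi^{*i}$ are $(2i-2)$-connected. Since $i\ge2$, the truncation $\tau_{\le i}\Phi^{*i}$ has contractible fibres, and hence a section.

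Applying Step 4 $t$ times gives a section of $\tau_{\le2^ti}\Phi^{*(i+tc)}$. It lifts to a section of $\Phi^{*(i+tc)}$, because $2^ti\ge\dim X$. We may therefore take

$$\nu\le j/2^t+2+tc .$$

Since $c=o(j)$ and $j=dk$, Step 1 gives

$$\limsup_{k\to\infty}\frac{g_q(\gamma_k)}{k}\le\frac{c_0d}{2^t}.$$

As $t$ is arbitrary, $g_q(\gamma_k)=o(k)$. ∎
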